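# A SAMPLING THEOREM FOR SUPERVISED LEARNING IN ANALYTIC FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The interpolation dimension was proposed as a Nyquist rate for parametric classifiers. We prove a corresponding sampling theorem for posteriors that are real-analytic in the input and the parameter. The parameter set is compact, and the inputs have a fixed bounded density with compact support. Singular and overparameterized families are allowed.

The main result holds uniformly over all priors. For a fixed number of random examples with increasingly precise soft labels, it identifies the information in the training set, to leading order, with a rate-distortion Lagrangian. No equal number of adaptive Lipschitz measurements of the same precision does better to this order. When the prior has an exact dimension, the number of examples needed for nearly Lipschitz recovery is within one of its rate-distortion dimension.

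In the worst case, almost every set of $2r+1$ points samples a family of rank $r$ with Lipschitz stability, and this count is sharp. For networks with analytic activations and $P$ bounded parameters, $2P$ generic points suffice, including at singular parameters.

*Index Terms*—Supervised Learning; Rate-Distortion Theory; Sampling Theory; Interpolation Dimension.

## 1. INTRODUCTION

A learning machine sees an unknown classifier only through its behavior at random inputs. Nokleby, Beirami and Calderbank [1, 2] treat these observations as a lossy code for the posterior probability $W(x;\theta)$. They measure the complexity of this source by its *interpolation dimension*, the least number of inputs at which the values of $W$ determine the whole function, and they compare it to the Nyquist rate.

This comparison raises three questions. Do a few values determine the function *stably*? The rate bound in [1] needs this, because it transfers an average error constraint to the interpolation points. Uniqueness is not enough, as $\theta^3+\theta x$ sampled at $x=0$ shows. Is the required number of values set by the rate-distortion function of the prior? And are random examples an efficient code, or could a designed encoder do better? The later rate-distortion analyses [3, 4] bound learning curves but do not settle these questions.

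Uniqueness is well studied. Sontag [5] proved that $2b+1$ generic experiments identify an analytic family with $b$ parameters; see also [6]. For suitably smooth classes of box dimension $s$, Friz, Kukavica and Robinson [7, 8] use $16s+1$ points. Grohs and Trödler [9] recently proved stability for tanh networks with $P$ parameters from $2P+1$ generic points, on compact sets of *regular* parameters.

For general priors, the classical theory concerns generic linear measurements [10–13]. Its basic estimate is that such a measurement confuses two signals at distance $t$ with probability $O(\delta/t)$ at precision $\delta$. This fails for examples, because two functions can be tangent to high order. For a single example with a scalar input, the restricted projection theorems of Zahl [14] and of Gan, Guo and Wang [15] overcome this obstacle.

We answer the three questions for analytic families with compact parameter sets and a fixed bounded, compactly supported input density. Write $\|\cdot\|$ for total variation, and define

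$$
J_m(\delta)=\inf_{\hat W}\Big\{I(W;\hat W)+m\,E\log\big(1+\|W-\hat W\|/\delta\big)\Big\}.\tag{1}
$$

Our main result, Theorem 3, says that $m$ random examples with soft labels of precision $\delta$ carry $J_m(\delta)+o(\log(1/\delta))$ nats, uniformly over all priors. To this order, no $m$ adaptive Lipschitz measurements carry more. Theorem 4 locates the threshold for stable recovery at the rate-distortion dimension when the prior has an exact dimension. Theorem 2 gives worst-case Lipschitz stability through all singularities of the family.

We then apply these results to neural networks, removing the restriction to regular parameters in [9]. Throughout, the family and $m$ are fixed while the precision increases, and the constants are not explicit. Section 4 shows that repeated hard labels can replace the soft labels in the information formula.

## 2. PRELIMINARIES

### 2.1. Background Review

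We use three results from geometry and harmonic analysis. The first is resolution of singularities, which Watanabe [16] introduced to learning theory.

**Theorem A ([17]).** *Let $c_1,\dots,c_q$ be real-analytic near $p_0$, with germs not all zero. There is a proper surjective analytic map $\sigma$ from an analytic manifold onto a neighborhood of $p_0$ with the following property. At every point of the manifold, in suitable coordinates centered there, the ideal generated by the $c_i\circ\sigma$ is generated by one monomial.*

**Theorem B ([18, Theorem 3.4.3]).** *Suppose a $C^\infty$ map from an open Euclidean set into a normed space has rank at most $q$ everywhere. Then its image has Hausdorff dimension at most $q$.*

**Theorem C ([14, Theorem 1.7]).** *Let $\mathcal F\subset C^\infty[0,1]$ be bounded in every $C^j$. Suppose there are $k\ge1$ and $c>0$ such that*

$$
\inf_t\sum_{i=0}^k|f^{(i)}(t)-g^{(i)}(t)|\ge c\|f-g\|_{C^k}\qquad(f,g\in\mathcal F).
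$$

*Put $p=(k+1)/k$. For every $\epsilon>0$ and all small $\delta$, the following holds. If $F\subset\mathcal F$ has at most $\rho/\delta$ members in every $C^k$ ball of radius $\rho\ge\delta$, then the sum of the indicators of the $\delta$-neighborhoods of their graphs has $L^p$ norm at most $\delta^{-\epsilon}$.*

Theorem C tolerates constant factors. If the counts are at most $a\rho/\delta$ for a fixed integer $a$, then for every $\epsilon>0$ and small $\delta$,

$$
\int_0^1\!\!\int_{\mathbb R}\#\{f\in F:|f(t)-y|\le a\delta\}^p\,dy\,dt\le\delta^{-\epsilon}.\tag{2}
$$

Indeed, greedy coloring splits $F$ into at most $a$ classes within which distances exceed $\delta$. Each class satisfies the hypothesis at scale $\delta'=\delta/(2a)$. A strip of half-width $a\delta$ about a graph is covered by $2a^2$ vertical translates of the strip of half-width $\delta'$. Minkowski's inequality gives (2).

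We also need an elementary estimate. Let $K$ be a finite union of closed axis-parallel cubes, let $\partial_e$ be a coordinate derivative, and suppose $|\partial_e^2u|\le M$ on $K$. For $0<b\le1$,

$$
\operatorname{vol}\{x\in K:|u(x)|\le a,\ |\partial_eu(x)|\ge b\}\le C(K,M)\,a/b^2.\tag{3}
$$

To see this, cut each line in direction $e$ into intervals of length at most $b/(2M)$. On an interval that meets the set, $|\partial_eu|\ge b/2$ throughout, so the set has length at most $4a/b$ there.

### 2.2. Problem Setup

**Definition 1 (analytic family).** Let $\Omega\subset\mathbb R^d$ and $U\subset\mathbb R^b$ be open and connected, and let $\Lambda\subset U$ be compact. A real-analytic function $W:\Omega\times U\to\mathbb R$ defines the *analytic family* $\mathcal W=\{W(\cdot;\theta):\theta\in\Lambda\}$. Its *rank* $r\le b$ is the largest dimension, over $\theta\in U$, of

$$
\mathcal T_\theta=\operatorname{span}\{\partial_{\theta_i}W(\cdot;\theta):1\le i\le b\}.
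$$

We assume $r\ge1$. We also assume $0<W<1$, as for a posterior, although Lemma 1 and Theorem 2 do not use this.

The parameter has an arbitrary prior on $\Lambda$. We write $W$ also for the random function $W(\cdot;\theta)$, and $\mu$ for its law. The inputs $X,X_1,X_2,\dots$ are i.i.d. and independent of $\theta$. They have a bounded density supported in a finite union $K\subset\Omega$ of closed axis-parallel cubes.

The total variation norm and the rate-distortion function are

$$
\|g\|=2E|g(X)|,\qquad R(\epsilon)=\inf\{I(W;\hat W):E\|W-\hat W\|\le\epsilon\}.
$$

In (1), $\hat W$ takes values in $\mathcal W$. Moving any estimate to a nearest member of $\mathcal W$ at most doubles its error.

For $S=(x_1,\dots,x_m)$, let $g(S)$ be the vector of values of $g$, and let $|g(S)|$ be its maximum norm.

**Definition 2 (stable interpolation set).** The set $S$ is *stable* if $\|w-w'\|\le C|w(S)-w'(S)|$ for some $C$ and all $w,w'\in\mathcal W$.

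**Definition 3 (examples and measurements).** Let $\delta=2^{-L}$. A *random example* of precision $\delta$ is $Z_i=(X_i,Y_i)$, where $Y_i=\lfloor W(X_i)/\delta\rfloor$. A *$B$-Lipschitz scheme* instead records $\lfloor\phi_i(W)/\delta\rfloor$. Here each $\phi_i:\mathcal W\to\mathbb R$ is $B$-Lipschitz for $\|\cdot\|$ and may depend on the prior, $\delta$, earlier outcomes and an independent seed. The *transcript* $T$ consists of the seed and the outcomes.

Constants $C,c>0$ may depend on the family, the input law, $m$ and other fixed quantities. They never depend on $\delta$. They depend on the prior only in Theorem 4.

## 3. SAMPLING AND AVERAGE-CASE PERFORMANCE BOUNDS

We begin with a uniqueness theorem that needs no parameterization.

**Theorem 1.** *Let $\mathcal E$ be a set of real-analytic functions on $\Omega$ whose $m$-dimensional Hausdorff measure is zero in every $C^j(K)$. Then for Lebesgue-almost every $S\in K^m$, no nonzero $h\in\mathcal E$ vanishes on $S$.*

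*Proof.* As in [7, 8], we use the fact that every zero of $h$ is a regular zero of some derivative of $h$. If $h\ne0$ and $h(S)=0$, there is therefore an integer $j$ with two properties. First, $\|h\|_{C^{j+2}(K)}\le j$. Second, at each $x_i$ some $|\alpha|\le j$ and some $e$ satisfy

$$
\partial^\alpha h(x_i)=0,\qquad|\partial_e\partial^\alpha h(x_i)|\ge1/j.
$$

Fix $j$. Cover the members of $\mathcal E$ that have the first property by $C^{j+2}$ balls centered at such members $g_l$. We may take the radii $\rho_l<1/(2j)$ with $\sum_l\rho_l^m$ arbitrarily small.

If $h$ lies in the $l$th ball, then every $x_i$ lies in

$$
\bigcup_{|\alpha|\le j,\ e}\{|\partial^\alpha g_l|\le\rho_l,\ |\partial_e\partial^\alpha g_l|\ge1/(2j)\}.
$$

By (3), this set has volume at most $C_j\rho_l$. The exceptional tuples for this $j$ thus have outer measure at most $C_j^m\sum_l\rho_l^m$, so they form a null set. Take the union over $j$. ∎

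**Remark.** Suppose a class of analytic functions is bounded in every $C^j(K)$ and has upper box dimension $s$ in $L^2(K)$. By the interpolation inequalities for derivatives, its differences have box dimension at most $2s$ in every $C^j(K)$. Hence any $m>2s$ generic points separate the class, in place of the $16s+1$ of [7, 8].

Stability requires control of the *limits* of normalized differences. The following normal form, in the spirit of [16], provides it.

**Lemma 1.** *Let $V$ be open and connected, let $\Delta:\Omega\times V\to\mathbb R$ be analytic and not identically zero, and let $\Pi\subset V$ be compact. Then $\Pi$ is covered by finitely many sets $\sigma(D)$, where $D$ is a closed cube and $\sigma$ is analytic on a neighborhood $D'$ of $D$. For each of them there are $z\in\Omega$ and an analytic function $G$ on $\Omega\times D'$ such that*

$$
\Delta(x;\sigma(u))=\Delta(z;\sigma(u))\,G(x;u),\qquad G(z;u)=1.\tag{4}
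$$

*The factor $\Delta(z;\sigma(u))$ is nonzero for a dense set of $u$.*

*Proof.* Fix $p_0\in\Pi$. The germs of $\Delta(x;\cdot)$ at $p_0$, for $x\in\Omega$, generate a nonzero ideal. The ring of germs is Noetherian, so finitely many of them generate it. Apply Theorem A to these generators.

At a point of $\sigma^{-1}(p_0)$, take an open coordinate cube centered there, and let $\varphi(u)=\prod u_i^{a_i}$ be the monomial. For each $x$, the germ of $\Delta(x;\sigma(u))$ at $u=0$ is divisible by $\varphi$. Its $u_i$-derivatives of order less than $a_i$ therefore vanish on $\{u_i=0\}$ near $0$. By the identity theorem, they vanish on that entire slice of the cube. Hence

$$
H(x;u)=\Delta(x;\sigma(u))/\varphi(u)
$$

extends to a jointly analytic function on $\Omega$ times the cube.

Since $\varphi$ belongs to the ideal, $H(z;0)\ne0$ for some $z$. Shrink the cube so that $H(z;u)\neq0$ on it, and put $G(x;u)=H(x;u)/H(z;u)$.

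The interiors of finitely many smaller closed cubes cover the compact fiber $\sigma^{-1}(p_0)$. Because $\sigma$ is proper and surjective, their images cover a neighborhood of $p_0$. Compactness of $\Pi$ finishes the proof. ∎

Apply the lemma to $\Delta(x;\theta,\theta')=W(x;\theta)-W(x;\theta')$. Every difference $g$ of members of $\mathcal W$ is then a multiple of some $G(\cdot;u)$. Each $G(\cdot;u)$ is a nonzero analytic function, so it has positive norm and a finite order of vanishing at every point.

By compactness, for every compact $K'\subset\Omega$ there are $k\ge1$ and constants such that all differences satisfy

$$
\|g\|_{C^j(K')}\le C_j\|g\|\quad(j\ge0),\qquad\min_{x\in K'}\max_{|\alpha|\le k}|\partial^\alpha g(x)|\ge c\|g\|.\tag{5}
$$

**Theorem 2.** *Let $\mathcal W$ be an analytic family of rank $r$.*

*(a) If $m\ge2r+1$, almost every $S\in\Omega^m$ is stable.*

*(b) If $W(\cdot;\theta)\in\mathcal T_\theta$ for all $\theta\in U$, then $m\ge2r$ suffices.*

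*(c) Fix $w\in\mathcal W$ and $m\ge r+1$. For almost every $S$ there is a $C$ such that $\|w-w'\|\le C|w(S)-w'(S)|$ for all $w'\in\mathcal W$.*

*Proof.* The map $(\theta,\theta')\mapsto\Delta(\cdot;\theta,\theta')$ has rank at most $2r$. On a dense set of $u$, the map $u\mapsto G(\cdot;u)$ is the composition of $\sigma$, this map, and $\Psi(h)=h/h(z)$. Rank is lower semicontinuous, so $u\mapsto G(\cdot;u)$ has rank at most $2r$ everywhere.

By Theorem B, the functions $G(\cdot;u)$ form a set of Hausdorff dimension at most $2r$ in every $C^j(K)$. Apply Theorem 1, exhausting $\Omega$ by finite unions of cubes. For almost every $S$, none of these functions vanishes on $S$. By compactness, $|G(S;u)|\ge c\|G(\cdot;u)\|$ for all $u$ in the closed cubes. Equation (4) gives (a).

In case (b), $\Delta$ lies in $\mathcal T_\theta+\mathcal T_{\theta'}$, and the derivative of $\Psi$ at $\Delta$ annihilates $\Delta$. The rank is therefore at most $2r-1$. For (c), repeat the argument with $\Delta(x;\theta')=W(x;\theta')-w(x)$, which has rank at most $r$. ∎

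**Remark.** The count in (a) is sharp for every $r$. Let $\theta=(t,y)\in[-2,2]\times[-2,2]^{r-1}$. Let $W(\cdot;\theta)$ be the polynomial of degree at most $2r$ whose values at $1,\dots,2r+1$ are

$$
(t^2,\ t^3-t,\ y,\ ty,\ t).
$$

At $S=(1,\dots,2r)$, the map $(\theta,\theta')\mapsto W(S;\theta)-W(S;\theta')$ vanishes at $((1,0),(-1,0))$ and has an invertible Jacobian there. The zero persists for all nearby $S$, so an open set of $2r$-tuples fails even to separate the family. Composing with the logistic function turns this into a family of posteriors.

Stability gives a two-sided form of the rate bound in [1], with no assumption that the prior has a density.

**Corollary 1.** *If $S$ is stable, then $R(\epsilon)=H(\lfloor W(S)/\epsilon\rfloor)+O(1)$, uniformly over $\epsilon>0$ and all priors.*

*Proof.* Quantize $W(S)$ at scale $c\epsilon$ and output a member of $\mathcal W$ from the resulting cell. The error is at most $\epsilon$, and the change of scale costs $O(1)$ entropy.

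Conversely, suppose $E\|W-\hat W\|\le\epsilon$, and move $\hat W$ into $\mathcal W$. By (5), the integer vector $\lfloor W(S)/\epsilon\rfloor-\lfloor\hat W(S)/\epsilon\rfloor$ has bounded expected norm, and hence bounded entropy. Thus $I(W;\hat W)\ge H(\lfloor W(S)/\epsilon\rfloor)-C$. ∎

We now allow any number of examples, possibly far below $r$. Fix a stable set $S_0\subset K$ of $N$ points. For $0\le l\le L$ and $x\in K$, define

$$
\begin{aligned}
Q_l(w)&=\{w'\in\mathcal W:\lfloor2^lw'(S_0)\rfloor=\lfloor2^lw(S_0)\rfloor\},\\
D_x(w)&=\{w'\in\mathcal W:\lfloor w'(x)/\delta\rfloor=\lfloor w(x)/\delta\rfloor\}.
\end{aligned}
$$

We call $Q_l(w)$ a *block* of level $l$. Blocks are nested, and $Q_0(w)=\mathcal W$. By stability and (5), a block of level $l$ has diameter at most $C2^{-l}$, and a ball of radius $2^{-l}$ meets at most $C$ such blocks.

The next lemma says that one example typically divides any measure almost as well as its spread over blocks permits.

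**Lemma 2.** *For a finite measure $\nu$ on $\mathcal W$, put $a_\nu(w)=\max_{0\le l\le L}2^{l-L}\nu(Q_l(w))$. For every $\epsilon>0$ there is an $\eta>0$ such that, for all small $\delta$ and every $\nu$,*

$$
(\nu\times P_X)\{(w,x):\nu(D_x(w))>\delta^{-\epsilon}a_\nu(w)\}\le\delta^\eta\,\nu(\mathcal W).
$$

*Proof.* *Step 1: reduction to curves.* Join the cubes of $K$ by paths to form a compact path-connected set $K'\subset\Omega$. Choose $\tau>0$ so that the closed $4\tau$-neighborhood of $K'$ lies in $\Omega$. By the gradient bound in (5), we may also require that $S_0$ remain uniformly stable when its points move by at most $3\tau$.

Take a path in $K'$ through $S_0$ and through a $\tau/2$-net of $K$. Approximate it within $\tau/2$ by a polynomial curve $\psi$ on $[0,1]$. For $v$ in the Euclidean ball of radius $2\tau$, put $\psi_v=\psi+v$. These curves have two properties:

- Every difference $g$ satisfies $\sup_t|g(\psi_v(t))|\ge c\|g\|$ for every $v$.
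- If $(t,v)$ is uniform, then $\psi_v(t)$ has density at least $c$ on $K$. Indeed, each $x\in K$ is within $\tau$ of the Lipschitz curve $\psi$, and hence within $2\tau$ of it for a set of times of measure at least $c$.

The functions $w\circ\psi_v$ form an analytic family on $[0,1]$ with parameter $(\theta,v)$. By (5) for this family, there is a $k_0$ such that the derivatives of order at most $k_0$ at $t=0$ control the supremum of every difference. Define

$$
\mathcal F=\{t\mapsto w(\psi_v(t))+\xi t^{k_0+1}:w\in\mathcal W,\ |v|_2\le2\tau,\ \xi\in[0,1]\}.
$$

This is again an analytic family. By (5), it satisfies the hypotheses of Theorem C for some $k\ge k_0$. Put $p=(k+1)/k$.

The added term does not affect derivatives of order at most $k_0$ at zero. Hence two members $f,f'$ with the same $v$ satisfy $\|w-w'\|\le C\|f-f'\|_{C^k}$. Evaluating at $t=1$ then gives

$$
\|w-w'\|+|\xi-\xi'|\le C\|f-f'\|_{C^k}.\tag{6}
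$$

*Step 2: finite sets.* Let $F\subset\mathcal W$ be nonempty, with at most $2^{L-l}$ members in each block of level $l$. For a fixed large constant $C_0$, put

$$
n_F(x,y)=\#\{w\in F:|w(x)-y|\le C_0\delta\}.
$$

Since $\#F\le1/\delta$, the integer $q=\lceil1/(\delta\#F)\rceil$ is at most $2/(\delta\#F)$. Fix $v$, and consider the functions $w\circ\psi_v+(j/q)t^{k_0+1}$ for $w\in F$ and $1\le j\le q$. By (6), the number of them in a $C^k$ ball of radius $\rho\ge\delta$ is at most

$$
(1+C\rho q)\min(\#F,C\rho/\delta)\le C'\rho/\delta.
$$

So (2) applies to them. Their counting function is a sum of $q$ copies of $n_F(\psi_v(t),y)$, each shifted in $y$ by an amount depending on $t$. These shifts preserve the integral over $y$, and $(\sum b_j)^p\ge\sum b_j^p$ for $b_j\ge0$. Dividing by $q$ and averaging over $v$ gives, for any $\epsilon'>0$ and small $\delta$,

$$
E\int n_F(X,y)^p\,dy\le\delta^{1-\epsilon'}\#F.\tag{7}
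$$

*Step 3: spread-out measures.* Suppose $\nu(Q)\le a2^{L-l}$ for every block $Q$ of every level $l$. We claim that

$$
E\int\nu(D_X(w))^{p-1}\,d\nu(w)\le\delta^{-\epsilon'}a^{p-1}\nu(\mathcal W).\tag{8}
$$

By scaling, take $a=1$. Order the blocks of level $L$ so that those inside any larger block are consecutive. Assign them consecutive half-open intervals on the real line, with lengths equal to their masses. Shift the integer lattice uniformly at random, and let $F$ contain one fixed representative of each block whose interval is hit.

A block $Q$ of level $L$ is selected with probability $\nu(Q)$, so $E\#F=\nu(\mathcal W)$. Every realization of $F$ obeys the counting condition of Step 2.

For fixed $x$, each cell $D_x(w)$ corresponds to an interval of values $y$ of length $\delta$. For $y$ in this interval, $\nu(D_x(w))\le E_F\,n_F(x,y)$ when $C_0$ is large enough. By Jensen's inequality,

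$$
\int\nu(D_x(w))^{p-1}d\nu(w)=\sum_{\text{cells }D}\nu(D)^p\le\delta^{-1}E_F\int n_F(x,y)^p\,dy.
$$

Now (7) gives (8).

*Step 4: arbitrary measures.* Normalize $\nu(\mathcal W)=1$, so that $\delta\le a_\nu\le1$. For $0\le i\le L$, let $\nu_i$ be the restriction of $\nu$ to $\{2^{-i-1}<a_\nu\le2^{-i}\}$. It satisfies the hypothesis of Step 3 with $a=2^{-i}$.

Take $\epsilon'=\epsilon(p-1)/4$. By (8) and Markov's inequality,

$$
\nu_i(D_x(w))\le\delta^{-\epsilon/2}2^{-i-1}
$$

outside a set of $(\nu_i\times P_X)$-measure at most $2\delta^{\epsilon'}$. Also, for each $x$, the cells with $\nu_i(D)<\delta^{\epsilon/2}\nu(D)$ have total $\nu_i$-mass at most $\delta^{\epsilon/2}$.

Outside these two exceptional sets, $\nu(D_x(w))\le\delta^{-\epsilon}a_\nu(w)$. Summing over the $L+1$ values of $i$ proves the lemma for any $\eta<\epsilon'$. ∎

**Theorem 3.** *In the setting of Section 2.2, fix $m\ge1$ and $B>0$. As $\delta=2^{-L}\to0$, the following hold uniformly over all priors.*

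*(a) Random examples satisfy*

$$
I(Z^m;\theta)=J_m(\delta)+o(\log(1/\delta)).
$$

*(b) The transcript of every $B$-Lipschitz scheme with $m$ measurements satisfies*

$$
I(T;\theta)\le J_m(\delta)+O(\log\log(1/\delta)).
$$

*Proof.* For (b), we condition on a lossy description, as in the upper bounds of [4]. Fix the seed and any $\hat W$. Given $\hat W$ and the earlier outcomes, the $i$th outcome is determined by

$$
V_i=\lfloor\phi_i(W)/\delta\rfloor-\lfloor\phi_i(\hat W)/\delta\rfloor.
$$

The entropy of the outcomes is therefore at most $I(W;\hat W)+\sum_iH(V_i)$.

We have $|V_i|\le1+B\|W-\hat W\|/\delta\le C/\delta$. Comparing the law of $V_i$ with the distribution proportional to $1/(1+|j|)$ on this range gives

$$
H(V_i)\le E\log(1+\|W-\hat W\|/\delta)+\log(CL).
$$

This proves (b). By (5), evaluations at points of $K$ are uniformly Lipschitz, so the upper bound in (a) also follows.

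For the lower bound, put $A_0(w)=\mathcal W$ and $A_j(w)=\bigcap_{i\le j}D_{X_i}(w)$. Define

$$
M_j(w)=\max_{0\le l\le L}2^{(m-j)(l-L)}\mu\big(Q_l(w)\cap A_j(w)\big),\qquad0\le j\le m.
$$

The initial quantity $M_0$ is a dyadic form of the potential used for dimension profiles in [12]. The final one is $M_m(w)=\mu(A_m(w))$, so

$$
I(Z^m;\theta)=H(Y^m\mid X^m)=E[-\log M_m(W)].
$$

Fix $j$ and $l$, and condition on $X_1,\dots,X_{j-1}$. The sets $Q_l\cap A_{j-1}$ partition $\mathcal W$. Apply Lemma 2 to the restriction of $\mu$ to each part, and add the exceptional masses. With probability at least $1-\delta^\eta$,

$$
\mu\big(Q_l(W)\cap A_j(W)\big)\le\delta^{-\epsilon}\max_{l\le l'\le L}2^{l'-L}\mu\big(Q_{l'}(W)\cap A_{j-1}(W)\big).
$$

Levels below $l$ are omitted because their terms are at most the term at $l$.

Multiply by $2^{(m-j)(l-L)}$, which is at most $2^{(m-j)(l'-L)}$. If the inequality holds for all $l$, we obtain $M_j(W)\le\delta^{-\epsilon}M_{j-1}(W)$. Hence

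$$
\Pr\{M_m(W)>\delta^{-m\epsilon}M_0(W)\}\le m(L+1)\delta^\eta.
$$

Since $M_m\le1$ and $M_0\ge\delta^m$, it follows that

$$
I(Z^m;\theta)\ge E[-\log M_0(W)]-\big(m\epsilon+m^2(L+1)\delta^\eta\big)\log(1/\delta).
$$

It remains to compare $M_0$ with (1). Let $\ell(W)$ be the first level attaining $M_0(W)$, and let $\hat W$ be a fixed representative of $Q_{\ell}(W)$. The weights $\mu(Q)/(L+1)$ form a probability distribution on pairs of a level and a block, so

$$
I(W;\hat W)\le E[-\log\mu(Q_\ell(W))]+\log(L+1).
$$

Also $\log(1+\|W-\hat W\|/\delta)\le(L-\ell)\log2+C$. Therefore

$$
J_m(\delta)\le E[-\log M_0(W)]+\log(L+1)+Cm.
$$

Since $\epsilon$ is arbitrary and no estimate depends on the prior, (a) follows. ∎

Random examples are thus a universal encoder at high precision. They use no knowledge of the prior and no feedback, yet to leading order they extract as much information as any Lipschitz scheme that uses both.

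To pass from information to reconstruction, we need a quantitative form of Theorem 1. Let $\mathcal G$ be the set of normalized differences $g/\|g\|$, and take $k$ from (5) with $K'=K$. For $\mathcal E\subset\mathcal G$, let $\mathcal N(\mathcal E,\rho)$ be its covering number by $C^k(K)$ balls of radius $\rho$ centered in $\mathcal G$. For the rest of this section, $S=(X_1,\dots,X_m)$.

**Lemma 3.** *Fix $0<\epsilon<1/2$. For $0<\zeta<1$, put $\rho_l=\zeta^{\epsilon^l}$. Then, uniformly over $\mathcal E\subset\mathcal G$,*

$$
\Pr\{|h(S)|\le\zeta\text{ for some }h\in\mathcal E\}\le C\sum_{l=0}^{m(k+1)}\mathcal N(\mathcal E,\rho_l)\,\rho_l^{m(1-2\epsilon)},
$$

*with outer probability if needed.*

*Proof.* By enlarging $C$, we may assume that $\zeta$ is small. Suppose $|h(S)|\le\zeta$, and consider the $m(k+1)$ numbers

$$
b_{ij}=\max_{|\alpha|=j}|\partial^\alpha h(X_i)|,\qquad1\le i\le m,\quad0\le j\le k.
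$$

The intervals $(\rho_l,\rho_l^\epsilon]$, for $0\le l\le m(k+1)$, are disjoint. One of them, say $(\rho,\rho^\epsilon]$, contains none of these numbers.

For each $i$ we have $b_{i0}\le\rho$, while $\max_jb_{ij}>\rho$ by (5). So some $j<k$ has $b_{ij}\le\rho$ and $b_{i,j+1}>\rho^\epsilon$. If $g$ is a covering center within $\rho$ of $h$, then for some $|\alpha|<k$ and some $e$,

$$
|\partial^\alpha g(X_i)|\le2\rho,\qquad|\partial_e\partial^\alpha g(X_i)|\ge\rho^\epsilon/2.
$$

For fixed $g$, (3) bounds the probability of this by $C\rho^{1-2\epsilon}$. Multiply over the independent inputs, and sum over centers and scales. ∎

Taking one input and one function gives, for some $c_0>0$,

$$
\Pr\{|g(X)|\le\zeta\}\le C\zeta^{c_0}\qquad(g\in\mathcal G).\tag{9}
$$

With Theorem 3, this shows that one extra random example matches any Lipschitz scheme that reconstructs the posterior nearly to the measurement precision.

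**Corollary 2.** *Fix $m$, $B$ and $\beta,\gamma\in(0,1)$. There is an $\eta>0$ such that the following holds for all small $\delta$ and every prior. Suppose some $B$-Lipschitz scheme with $m$ measurements attains $E\|W-\hat W\|\le\delta^{1-\eta}$. Then a draw $W'$ from the conditional law of $W$ given $Z^{m+1}$ satisfies $\|W-W'\|\le\delta^{1-\gamma}$ with probability at least $1-\beta$.*

*Proof.* Write $Q=Q_L(W)$ and $\lambda=\log(1/\delta)$. Move $\hat W$ into $\mathcal W$. Each of the $N$ integer coordinates of $Q$ differs from the corresponding coordinate of $Q_L(\hat W)$ by at most $C\delta^{-\eta}$ in mean. Thus $H(Q\mid\hat W)\le N\eta\lambda+C$.

By Theorem 3,

$$
H(Q)\le I(T;\theta)+H(Q\mid\hat W)\le I(Z^m;\theta)+(N\eta+o(1))\lambda.
$$

Given $Q$ and the inputs, the labels take at most $C$ values. Hence $I(Z^m;Q)\ge I(Z^m;\theta)-C$, and $H(Q\mid Z^m)\le2N\eta\lambda$ for small $\delta$.

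Let $\nu$ be the conditional law of $W$ given $Z^m$, and put $\kappa=4N\eta/\beta$. By Markov's inequality, $\nu(Q)\ge\delta^\kappa$ except with probability at most $\beta/2$. Let $D=D_{X_{m+1}}(W)$. Each block of level $L$ meets at most $C$ cells, so $\nu(D)\ge\delta^\kappa\nu(Q)$ except with probability at most $C\delta^\kappa$.

Finally, let $\mathcal B=\{w:\|w-W\|>\delta^{1-\gamma}\}$. By (9), $E\nu(D\cap\mathcal B)\le C\delta^{c_0\gamma}$. Therefore

$$
\Pr\{W'\in\mathcal B\}=E\frac{\nu(D\cap\mathcal B)}{\nu(D)}\le\frac\beta2+C\delta^\kappa+C\delta^{c_0\gamma-2\kappa}.
$$

Choose $\eta$ so that $2\kappa<c_0\gamma$. ∎

We can also identify the sampling rate itself. The law $\mu$ has *exact dimension* $s$ if

$$
\lim_{t\to0}\frac{\log\mu\{w':\|w'-w\|\le t\}}{\log t}=s\qquad\text{for }\mu\text{-almost every }w.
$$

In that case $W(S_0)$ also has exact dimension $s$, and hence information dimension $s$ [19]. By Corollary 1, $R(\epsilon)/\log(1/\epsilon)\to s$. So $s$ is the rate-distortion dimension [20]. It need not be an integer.

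Say that *$m$ examples suffice* if for all $\beta,\gamma\in(0,1)$ there are a compact $\mathcal A\subset\mathcal W$ and $c>0$ such that, with probability at least $1-\beta$,

$$
W\in\mathcal A\quad\text{and}\quad|w(S)-W(S)|\ge c\|w-W\|^{1+\gamma}\ \text{ for all }w\in\mathcal A.\tag{10}
$$

On this event, suppose the labels have arbitrary errors of size at most $\delta$. Any member of $\mathcal A$ that fits them within $\delta$ then has total variation error $O(\delta^{1/(1+\gamma)})$.

**Theorem 4.** *In the setting of Section 2.2, let $\mu$ have exact dimension $s$. Then $m$ examples suffice if $m>s$, and do not suffice if $m<s$.*

*Proof.* Let $m>s$, and choose $\epsilon\in(0,1/2)$ so that $a=m(1-2\epsilon)-s>0$. By Egorov's theorem, there is a compact $\mathcal A$ with $\mu(\mathcal A)\ge1-\beta/2$ on which the limit defining $s$ is uniform. For every $\xi>0$, balls of radius $t\le4$ centered in $\mathcal A$ then have mass between $C_\xi^{-1}t^{s+\xi}$ and $C_\xi t^{s-\xi}$.

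Fix $w\in\mathcal A$. For $t\in\{1,\frac12,\frac14,\dots\}$, define

$$
\mathcal E_t=\Big\{\frac{w'-w}{\|w'-w\|}:w'\in\mathcal A,\ t<\|w'-w\|\le2t\Big\}.
$$

Take a $\rho t$-separated set of such $w'$, where $\rho<1$. The balls of radius $\rho t/3$ about its points are disjoint and lie within $3t$ of $w$. The set therefore has at most $Ct^{-2\xi}\rho^{-s-\xi}$ members. By (5), two points within $\rho t$ of each other give normalized differences within $C\rho$ in $C^k(K)$. Thus

$$
\mathcal N(\mathcal E_t,\rho)\le Ct^{-2\xi}\rho^{-s-\xi}.
$$

Put $c_1=(a/2)\epsilon^{m(k+1)}$, and fix $\xi<\min(a/2,\gamma c_1/2)$. Apply Lemma 3 with $\zeta=\kappa t^\gamma$, where $0<\kappa<1$. The probability that some $h\in\mathcal E_t$ has $|h(S)|\le\kappa t^\gamma$ is at most $C\kappa^{c_1}t^{\gamma c_1-2\xi}$.

The sum over $t$ is at most $C\kappa^{c_1}$, uniformly in $w$. For small $\kappa$ this is at most $\beta/2$. Outside these events, (10) holds with $c=2^{-\gamma}\kappa$.

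Now let $m<s$, and choose $\gamma$ with $m(1+\gamma)<s$. If (10) had positive probability, it would hold for some fixed $S$ on a set of positive $\mu$-measure. On that set, $w\mapsto w(S)\in\mathbb R^m$ would have an inverse that is Hölder with exponent $1/(1+\gamma)$. The set would then have Hausdorff dimension at most $m(1+\gamma)$. But every set of positive $\mu$-measure has dimension at least $s$, by the mass distribution principle. ∎

## 4. APPLICATION: A NEURAL NETWORK CLASSIFIER

In the Gaussian example of [1], the posterior is a logistic function of $x^T\theta$, so an example acts as a generic linear measurement of $\theta$. We consider a model in which this structure is absent.

Let $\Phi(x;\theta)$ be a scalar feedforward network of any depth, with $P$ parameters and an affine output layer. Let its activations be real-analytic on $\mathbb R$, as tanh, softplus and GELU are. Put

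$$
W(x;\theta)=\frac1{1+\exp(-\Phi(x;\theta))}.
$$

Let $\Lambda$ be any compact set of parameters. It may contain networks with zero weights or duplicated neurons, where the parameterization loses rank.

**Corollary 3.** *For almost every set $S$ of $2P$ inputs and every compact $K'\subset\mathbb R^d$, there is a $C$ such that*

$$
\sup_{x\in K'}|\Phi(x;\theta)-\Phi(x;\theta')|\le C\max_{x\in S}|\Phi(x;\theta)-\Phi(x;\theta')|\qquad(\theta,\theta'\in\Lambda).
$$

*The same holds for $W$.*

*Proof.* The network is linear in its output weights and output bias, so it lies in the span of its derivatives with respect to them. Its rank is at most $P$. Apply Theorem 2(b) and then (5). The logistic function is bi-Lipschitz on bounded intervals, which gives the claim for $W$. ∎

This extends the stable sampling theorem of [9, Theorem 1.4] for scalar networks to every compact parameter set and every analytic activation. Its consequence for approximation extends as well. Let $\varphi$ be any continuous target on $K'\supset S$, and let $\hat\theta\in\Lambda$ minimize the maximum error on $S$. The triangle inequality gives

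$$
\sup_{K'}|\varphi-\Phi(\cdot;\hat\theta)|\le(1+2C)\min_{\theta\in\Lambda}\sup_{K'}|\varphi-\Phi(\cdot;\theta)|.
$$

For a fixed teacher in the family, Theorem 2(c) needs only $P+1$ random inputs. Almost surely, the test error of every student in $\Lambda$ is then at most a constant times its maximum training error. The constant depends on the teacher and the inputs, but not on the student. If the teacher is drawn from a prior whose law $\mu$ has exact dimension $s$, Theorem 4 gives nearly Lipschitz recovery from $\lfloor s\rfloor+1$ soft labels, however large $P$ is.

Finally, we return to hard labels. Suppose each of the $m$ random inputs receives $n=\delta^{-2}$ conditionally independent binary labels, and call the resulting data $\tilde Z$. The empirical frequencies estimate each $W(X_i)$ within $\delta$ in mean, so $H(Y^m\mid\tilde Z)=O(1)$.

On $K\times\Lambda$, the posterior is bounded away from $0$ and $1$. Two parameters with the same $Y^m$ therefore give label distributions at relative entropy $O(mn\delta^2)=O(1)$. Hence $I(\tilde Z;\theta\mid X^m,Y^m)=O(1)$. The chain rule and Theorem 3 now give

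$$
I(\tilde Z;\theta)=H(Y^m\mid X^m)+O(1)=J_m(n^{-1/2})+o(\log n).
$$

This holds for fixed $m$ as $n=4^L\to\infty$, uniformly over all priors on $\Lambda$.

## 5. REFERENCES

[1] M. Nokleby, A. Beirami, and R. Calderbank, "A rate-distortion framework for supervised learning," in *Proc. IEEE MLSP*, 2015.

[2] M. Nokleby, A. Beirami, and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv:1605.02268, 2016.

[3] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," in *Proc. ICML*, 2021.

[4] H. J. Jeon, Y. Zhu, and B. Van Roy, "An information-theoretic framework for supervised learning," arXiv:2203.00246, 2022.

[5] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

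[7] P. K. Friz and J. C. Robinson, "Parametrising the attractor of the two-dimensional Navier–Stokes equations with a finite number of nodal values," *Physica D*, vol. 148, 2001.

[8] I. Kukavica and J. C. Robinson, "Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem," *Physica D*, vol. 196, 2004.

[9] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867, 2026.

[10] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] B. R. Hunt and V. Yu. Kaloshin, "How projections affect the dimension spectrum of fractal measures," *Nonlinearity*, vol. 10, 1997.

[12] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

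[13] K. Barański, Y. Gutman, and A. Śpiewak, "Regularity of almost-surely injective projections in Euclidean spaces," arXiv:2301.11918, 2023.

[14] J. Zahl, "On maximal functions associated to families of curves in the plane," arXiv:2307.05894, 2023.

[15] S. Gan, S. Guo, and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," arXiv:2211.09508, 2022.

[16] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[17] H. Hironaka, "Resolution of singularities of an algebraic variety over a field of characteristic zero," *Ann. of Math.*, vol. 79, 1964. See also E. Bierstone and P. D. Milman, *Invent. Math.*, vol. 128, 1997, Theorem 1.10.

[18] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[19] L.-S. Young, "Dimension, entropy and Lyapunov exponents," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.

[20] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Inf. Theory*, vol. 40, 1994.
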